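# Sharp oracle bounds for randomized QP-free and working set methods for the bound constrained quadratic programming problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many linear systems are needed to replace one strictly convex quadratic program (QP) with $n$ nonnegative variables. The Hessian is a black box, reached only through well-posed subproblems in which it occurs once. All other computation is free, and randomization is allowed. We prove that $\Theta(n)$ linear systems are necessary and sufficient to find the exact solution, or its active set, with probability $1/2$. This holds on every open set of positive definite Hessians, however small and well conditioned. If each subproblem may keep $r$ inequality constraints, then order $(n-r)^2/n$ subproblems are still necessary. For Hessians within distance $\sigma\le 1/n$ of the identity, we give matching upper bounds. In that case the optimal number of subproblems for relative accuracy $\varepsilon$ is $\min\{(n-r)^2/n,\ \log(1/\varepsilon)/\log(1/\sigma)\}$, up to multiplicative and additive constants. The hard problems satisfy strict complementarity, with a margin that is exponentially small in the number of subproblems.

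**MSC:** 90C20; 90C33; 90C60; 68Q17

**Keywords:** Quadratic programming; QP-free method; Active set identification; Oracle complexity; Randomized algorithm

## 1 Introduction

In this paper, we study the cost of avoiding inequality constraints in the subproblems of an optimization method. We consider the simplest nontrivial case, a strictly convex QP with nonnegativity constraints. Sequential quadratic programming with the exact Hessian solves it with one subproblem. We ask how many linear systems, or smaller QPs, are needed to do the same work.

QP-free methods rest on the expectation that a few linear systems can take the place of a QP. Panier, Tits, and Herskovits [1] gave a globally and superlinearly convergent method of this kind, and Qi and Qi [2] based one on the Fischer–Burmeister function. Shang, Jin, and Pu [3] combined such a Newton system with a nonmonotone filter, solving two linear systems per iteration. Other methods use both linear systems and QP subproblems [4], or estimate the active set in order to shrink the subproblems [5]. The rate theorems for these methods are asymptotic. They do not say how many subproblems must be solved before the fast rate begins.

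Several nonasymptotic results are known. Chandrasekaran's method [6] needs at most $n$ linear systems when the Hessian has nonpositive off-diagonal entries. Interior point methods need a number of systems that is sublinear in the dimension but grows with the accuracy [7, 8]. Lower bounds have been proved for a damped Newton-min method [9], for a pivoting rule [10], and for classes of interior point methods [11, 12]. Each of these lower bounds uses the particular form of the iteration.

Bounds that hold for all methods require an oracle model [13]. The closest result we know is due to Braverman, Hazan, Simchowitz, and Woodworth [14]. They showed that randomized methods need order $n$ matrix–vector products for ill-conditioned linear regression; see [15] for the dependence on the condition number. Their problems are solved by a single linear system. Woodworth and Srebro [16] treated proximal oracles for sums of unknown convex functions, in a dimension much larger than the number of calls. We know of no published lower bound for arbitrary methods that may solve Newton systems of a QP with freely chosen weights.

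Motivated by the method of [3], we prove such a bound and show that it is sharp. Assume that the Hessian is accessible only through well-posed subproblems, as defined in Sect. 2.1, and that success is required with probability $1/2$. Then the following statements hold.

1. Finding the exact solution or the active set takes $\Theta(n)$ linear systems, on every open set of positive definite Hessians. In the worst case, no QP-free method gains more than a constant factor over reading the Hessian column by column.
2. Subproblems with $r$ inequality constraints must be solved order $(n-r)^2/n$ times. In particular, keeping 99% of the constraints saves only a constant factor.
3. For Hessians within distance $1/n$ of the identity, a random working set method attains the order $1+(n-r)^2/n$. At every accuracy, the better of this method and the projected gradient method is optimal up to constants.

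In our hard problems, the components of the primal–dual solution lie on geometrically separated scales, in a random order. All the small components can be changed without changing any subproblem solution seen so far. We prove that each subproblem moves the boundary between large and small components by a bounded number of scales on average. Conditioning a random matrix on the observed products is an idea also used in [14]. Lemma 3 is a weak form of Kashin's theorem [17], and the sampling in our algorithm is in the spirit of Clarkson [18].

Section 2 contains the model, the algorithm, and the hard problems. The complexity bounds are proved in Sect. 3, and Sect. 4 discusses their scope.

## 2 Preliminaries and algorithm

We consider the problem

$$\min f(x)=\tfrac12x^TMx+q^Tx,\quad \text{s.t.}\quad G(x)=-x\le 0, \tag{1}$$

where $M\in R^{n\times n}$ is symmetric positive definite. Its unique Karush–Kuhn–Tucker (KKT) pair $(x^*,\mu^*)$ satisfies

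$$\mu^*=Mx^*+q,\qquad x^*\ge0,\qquad \mu^*\ge 0,\qquad x_j^*\mu_j^*=0\quad(1\le j\le n). \tag{2}$$

The active set is $\{j\mid x_j^*=0\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Throughout, $n\ge400$, $0\le r<n$, and $m=n-r$.

### 2.1 Preliminaries

We make the following assumptions.

- **A1.** The method knows $q$, a symmetric matrix $\bar M$, and a number $\sigma>0$ with $2\sigma I\preceq\bar M\preceq I$. The unknown Hessian is symmetric and satisfies $\|M-\bar M\|\le\sigma$.
- **A2.** The method learns about $M$ only from the answers to $r$-subproblems, defined below.
- **A3.** The method may use random numbers and any amount of exact computation. Its subproblems and its output depend in a Borel way on its random numbers and on the data it has seen.

After scaling, every nonempty open set of positive definite matrices contains a ball as in A1.

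**Definition 1** An *$r$-subproblem* consists of a map $h:R^n\to R^n$ with Lipschitz constant less than $1/\sigma$, and an affine subspace $Q\subset R^{2n}$ of dimension at most $n+r$ that contains $(h(y),\bar Mh(y)+y)$ for all $y$. Its *answer* is the pair $(w,Mw)\in Q$, where $w$ is the unique solution of

$$w=h\big((M-\bar M)w\big). \tag{3}$$

The next lemma shows that this definition covers the usual subproblems.

**Lemma 1** *(a) Let $A,B\in R^{n\times n}$ be such that $A+BM$ is nonsingular for every $M$ allowed by A1. Then the system $(A+BM)w=v$ is a $0$-subproblem.*

*(b) Let $H\succeq0$, and let $A_2$ have at most $r$ rows. If the problem*

$$\min \tfrac12w^T(M+H)w+v^Tw,\quad\text{s.t.}\quad A_1w=b_1,\quad A_2w\le b_2 \tag{4}$$

*is feasible, then it is an $r$-subproblem.*

*Proof* (a) Put $K=(A+B\bar M)^{-1}B$, $h(y)=(A+B\bar M)^{-1}v-Ky$, and $Q=\{(w,u)\mid Aw+Bu=v\}$. Then $\dim Q=n$, and (3) is the given system.

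Suppose that $\|Ky\|\ge\|y\|/\sigma$ for some $y\neq0$, and let $w=-Ky$. A multiple of a reflection gives a symmetric $E$ with $Ew=y$ and $\|E\|=\|y\|/\|w\|\le\sigma$. Then $(A+B(\bar M+E))w=0$, a contradiction. Hence $\|K\|<1/\sigma$.

(b) Let $h(y)$ solve (4) with $\bar M$ in place of $M$ and $v+y$ in place of $v$. By strong convexity, $h$ has Lipschitz constant at most $1/(2\sigma)$. Equation (3) is the optimality condition of (4). We may take

$$Q=\{(w,u)\mid A_1w=b_1,\ u+Hw+v\in\operatorname{range}(A_1^T,A_2^T)\},$$

whose dimension is at most $n+r$. □

Taking $A=I$ and $B=0$ gives a product $Mv$, and therefore a value and a gradient of $f$. With the exact Hessian, the coefficient matrix of [3] for problem (1) is

$$\begin{pmatrix}M&-I\\-\operatorname{diag}(\xi)&\operatorname{diag}(\eta-c)\end{pmatrix},\qquad \xi\ge0,\quad \eta-c<0.$$

Eliminating the multiplier step gives a system as in Lemma 1(a). The same is true of the standard active set, smoothing Newton, and interior point systems. If a quasi-Newton matrix replaces $M$, then $M$ enters only through products. Each right-hand side counts as one subproblem.

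For $0\le\varepsilon<1$, let $N_r(\varepsilon)$ be the least $k$ with the following property. Some method uses at most $k$ $r$-subproblems and, on every problem satisfying A1, returns with probability at least $1/2$ a point $\hat x$ with

$$\|\hat x-x^*\|\le\varepsilon\|x^*\|.$$

We set $\log(1/0)=\infty$.

### 2.2 Algorithm

The following method is designed for $\bar M=I$. It collects indices whose status is certain, and fixes a random set of other variables so that at most $r$ inequalities remain.

**Algorithm 1** (Random working set method)

*Step 0.* Let $C_0=C_1=\emptyset$.

*Step 1.* Put $C=C_0\cup C_1$. Choose a uniformly random set $F$ of $\max\{m-|C|,0\}$ indices outside $C$.

*Step 2.* Let $x$ minimize $f$ subject to $x_j=0$ for $j\in C_0\cup F$ and $x_j\ge0$ for $j\notin C\cup F$. Put $z=x-Mx-q$ and $\Delta=2\sigma\|z_F\|$.

*Step 3.* If $\Delta=0$, return $x$. Otherwise add to $C_1$ every $j\notin C$ with $z_j\ge\Delta$, add to $C_0$ every $j\notin C$ with $z_j\le-\Delta$, and go to Step 1.

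**Lemma 2** *If $\|M-I\|\le\sigma\le1/n$, then Algorithm 1 returns $x^*$ after an expected number of at most $4m^2/n+3$ $r$-subproblems.*

*Proof* Let $z^*=x^*-\mu^*$. Suppose inductively that $z_j^*\ge0$ on $C_1$ and $z_j^*\le0$ on $C_0$. Define a nonexpansive map $\psi$ by $\psi_j(z)=z_j$ on $C_1$, $\psi_j(z)=0$ on $C_0$, and $\psi_j(z)=\max\{z_j,0\}$ elsewhere. Then $x^*=\psi(z^*)$, and the optimality conditions in Step 2 give $\|x-\psi(z)\|\le\|z_F\|$. Since $\|z-z^*\|\le\sigma\|x-x^*\|$, we obtain

$$\|x-x^*\|\le2\|z_F\|,\qquad \|z-z^*\|\le\Delta.$$

Thus Step 3 preserves the induction hypothesis and can return only $x^*$. The algorithm stops at the latest when $|C|\ge m$.

Suppose that $|C|<m$, and put $\beta=\max_{j\in F}|z_j^*|$. From $\Delta\le2\sigma(\sqrt n\beta+\Delta)$ we get $\Delta\le\beta/2$. So either the algorithm stops, or every $j\notin C$ with $|z_j^*|\ge\beta$ enters $C$.

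Order the indices outside $C$ by decreasing $|z_j^*|$. Each belongs to $F$ with probability at most $m/n$. With probability at least $1/2$, the set $F$ misses the first $\lfloor n/(2m)\rfloor$ of them. In that case the algorithm stops or at least $n/(2m)$ indices enter $C$. Hence the expected number of iterations with $|C|<m$ is at most $2\lceil2m^2/n\rceil$, and at most one further iteration follows. □

### 2.3 The hard problems

Fix an integer $\ell$ with $1\le\ell\le m^2/(16n)$, and put

$$\alpha=\sigma/n,\qquad \delta=\alpha^{70},\qquad g=\lceil n/m\rceil .$$

We will often use

$$\alpha\le\frac1{2n}\le\frac1{800},\qquad g\ell\le \frac m8. \tag{5}$$

No attempt is made to optimize constants.

**Lemma 3** *There is a symmetric $\hat M$ with $\|\hat M-\bar M\|\le\sigma/4$ such that, for every unit vector $w$, at least $n/4$ indices $j$ satisfy $\max\{|w_j|,|(\hat Mw)_j|\}\ge\alpha^4$.*

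*Proof* Let the entries of $\hat M-\bar M$ on and above the diagonal be independent and uniform on $[-\alpha/4,\alpha/4]$. Then $\|\hat M-\bar M\|\le\sigma/4$ and $\|\hat M\|\le9/8$.

Suppose that a unit vector $w$ violates the claim. Then $|w_j|$ and $|(\hat Mw)_j|$ are both below $\alpha^4$ on a set $S$ of $\lceil3n/4\rceil$ indices. Set the entries of $w$ on $S$ to zero and normalize. This gives a unit vector $u$, supported outside $S$, with $|(\hat Mu)_j|\le4\sqrt n\alpha^4$ on $S$. The unit sphere on the complement of $S$ has an $\alpha^4$-net with at most $(3\alpha^{-4})^{n/4}$ points. Some net point $u$ therefore satisfies $|(\hat Mu)_j|\le5\sqrt n\alpha^4$ on $S$.

For fixed $S$ and $u$, the variables $(\hat Mu)_j$, $j\in S$, are independent. Their densities are at most $2\sqrt n/\alpha$, because some $|u_i|\ge1/\sqrt n$. Each of these inequalities thus has probability at most $20n\alpha^3\le10\alpha^2$. The claim fails with probability at most

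$$2^n(3\alpha^{-4})^{n/4}(10\alpha^2)^{3n/4}=(48000\alpha^2)^{n/4}<1.\qquad\square$$

Write $L_M=(-M,\ I)\in R^{n\times 2n}$. We draw a random problem as follows, using independent random choices.

1. The Hessian $M$ is uniform on the cube $\mathcal K$ of symmetric matrices with $|M_{ij}-\hat M_{ij}|\le\alpha^{12}$ for all $i,j$.
2. The sequence $j_0,\dots,j_{n-1}$ is a uniform ordering of $1,\dots,n$. Put $\pi_0=j_0$. For $i\ge1$, a fair coin decides whether $\pi_i=j_i$ or $\pi_i=n+j_i$.
3. The vector $p=(x,\mu)\in R^{2n}$ has $p_{\pi_i}$ uniform on $[\delta^{\lambda_i},2\delta^{\lambda_i}]$, where $\lambda_i=\min\{\lceil i/g\rceil,\ell+1\}$. Its other entries are zero.
4. The vector $\zeta$ is uniform on the ball of radius $\delta^{\ell+2}$ in $R^n$, and

$$q=\mu-Mx+\zeta=L_Mp+\zeta. \tag{6}$$

For all $M,M'\in\mathcal K$ we have

$$\|M-\bar M\|\le\sigma/2,\qquad \|M-M'\|\le2\sigma\alpha^{11},\qquad \|L_M\|\le2. \tag{7}$$

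The vector $\zeta$ serves only to give $q$ a density for fixed $M$ and $p$. The pair $(x,\mu)$ satisfies (2) with $q-\zeta$ in place of $q$. Strong convexity therefore gives

$$\|x^*-x\|\le\delta^{\ell+2}/\sigma,\qquad \|\mu^*-\mu\|\le2\delta^{\ell+2}/\sigma. \tag{8}$$

Consequently $\|x^*\|\le3$, the vectors $x$ and $x^*$ have the same zero entries, and $x_j^*+\mu_j^*\ge\delta^{\ell+1}/2$ for all $j$.

For $0\le l\le\ell$, put $J_l=\{\pi_0,\dots,\pi_{gl}\}$ and $\omega_l=(J_0,\dots,J_l)$. At level $l$ we write $p=a+b$, where the *head* $a$ is supported on $J_l$ and the *tail* $b$ is supported outside $J_l$. Given $\omega_l$, the head and tail are independent. The head is uniform on a box with sides of length at least $\delta^l$, and

$$\|b\|\le2\sqrt n\,\delta^{l+1}. \tag{9}$$

If $l<\ell$, the tail determines the next *group* $J_{l+1}\setminus J_l$.

## 3 Complexity

In this section, A1–A3 are in force. Until Theorem 1, we fix a deterministic method that solves $k$ subproblems, where $1\le k\le\ell$. We run it on the random problem of Sect. 2.3.

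Let $(w^t,Mw^t)$ be the $t$th answer, and let the *transcript* $T_t$ consist of $q$ and the first $t$ answers. Put $W_t=\operatorname{span}\{w^1,\dots,w^t\}$, and let $P_t$ be the orthogonal projector onto $W_t^\perp$. Define

$$\mathcal K_t=\{M'\in\mathcal K\mid M'w=Mw\ \text{ for all } w\in W_t\}.$$

By induction and the uniqueness in (3), these are exactly the matrices of $\mathcal K$ that produce $T_t$ from the same $q$.

Let $M_t$ be the point of $\mathcal K_t$ nearest to $\hat M$ in the Frobenius norm. Let $\hat w^{t+1}$ solve the next subproblem with $M_t$ in place of $M$. If $\hat w^{t+1}\in W_t$, then it solves that subproblem for every matrix of $\mathcal K_t$. The method can then compute the answer itself, and we let it spend the call on a product with a vector outside $W_t$. So we may assume that $\hat w^{t+1}\notin W_t$. The subspace

$$\hat W_{t+1}=W_t+\operatorname{span}\{\hat w^{t+1}\}$$

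is a prediction of $W_{t+1}$ that depends only on $T_t$.

For a $t$-dimensional subspace $W\subset R^n$ and a set $J\subset\{1,\dots,2n\}$, let

$$s_1(W,J)\ge\dots\ge s_t(W,J)\ge0$$

be the singular values of the map $w\mapsto(L_{\hat M}^Tw)_J$ on $W$, padded with zeros if necessary. They are at most $2$. For fixed $i$, the number $s_i(W,J)$ does not decrease when $W$ or $J$ is enlarged.

**Lemma 4** *We have $\dim W_{t+1}=t+1$, and $|s_i(W_{t+1},J)-s_i(\hat W_{t+1},J)|\le\alpha^{10}$ for all $i$ and $J$.*

*Proof* Write $w=w^{t+1}$ and $\hat w=\hat w^{t+1}$. Since $M-M_t$ vanishes on $W_t$, (3) and (7) give

$$\|w-\hat w\|\le\sigma^{-1}\|(M-\bar M)(w-\hat w)+(M-M_t)P_t\hat w\|\le\tfrac12\|w-\hat w\|+2\alpha^{11}\|P_t\hat w\|.$$

Hence $P_tw\ne0$, and the unit vectors along $P_tw$ and $P_t\hat w$ differ by at most $8\alpha^{11}$. Append each of them to one orthonormal basis of $W_t$. The singular values of the two resulting matrices differ by at most $16\alpha^{11}\le\alpha^{10}$. □

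The vector $w^{t+1}$ depends on $M$, so conditioning on an answer introduces a Jacobian. We next show that this Jacobian is almost constant.

**Lemma 5** *Fix a vector $q$, and let $M$ be uniform on $\mathcal K$. For almost every $T_t$, the conditional law of $M$ has a density on $\mathcal K_t$, with respect to Lebesgue measure on its affine hull. Any two values of this density have ratio at most $1+\alpha^8$.*

*Proof* Given $T_t$, write $M=M_t+E$. Regard $E$ as a symmetric matrix on $W_t^\perp$, in orthonormal coordinates. For $y\in W_t^\perp$, let $w(y)$ solve

$$w=h\big((M_t-\bar M)w+y\big),$$

where $h$ belongs to the next subproblem. Put $u(y)=P_tw(y)$. By (7), $u$ has Lipschitz constant at most $2/\sigma$.

Knowing the next answer is equivalent to knowing $y=Ew^{t+1}$. A matrix $E$ with $M_t+E\in\mathcal K_t$ produces $y$ exactly when $Eu(y)=y$. In that case $u(y)\ne0$ by Lemma 4.

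Partition these $y$ according to the first index $i$ with $u_i(y)\ne0$. Let $\bar E$ be $E$ with row and column $i$ deleted. Where $u_i(y)\neq0$, the equation $Eu(y)=y$ determines $E$ as a locally Lipschitz function of $(y,\bar E)$. This function is affine in $\bar E$. It is injective on the preimage of $\mathcal K_t-M_t$, because the answer is unique.

Differentiating with $\bar E$ fixed gives

$$(dE)\,u=(I-E\,Du(y))\,dy.$$

The map from column $i$ of $dE$ to $(dE)u$ has determinant $u_i^{\,n-t}$. So the absolute Jacobian of $(y,\bar E)\mapsto E$ is

$$|\det(I-E\,Du(y))|\,/\,|u_i(y)|^{n-t}.$$

The usual change of variables formula holds for injective locally Lipschitz maps [19, Sect. 3.3]. Therefore conditioning on $y$ restricts the density to $\mathcal K_{t+1}$ and, up to normalization, multiplies it by $|\det(I-E\,Du(y))|$.

By (7), $\|E\,Du(y)\|\le4\alpha^{11}$. After at most $n$ steps, the ratio of two values of the density is at most

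$$\Big(\frac{1+4\alpha^{11}}{1-4\alpha^{11}}\Big)^{n^2}\le1+\alpha^8.\qquad\square$$

For $0\le t\le k$ and $0\le l\le\ell$, let $\mathcal G_{t,l}$ be the event that

$$s_t(W_t,J_l)\ge\alpha^9/2\qquad\text{and}\qquad\operatorname{dist}(x,W_t)\ge\delta^{l+1/2}. \tag{10}$$

The first condition is omitted when $t=0$. These events increase with $l$. Also, $\mathcal G_{0,l}$ always holds, since $\|x\|\ge1$. On $\mathcal G_{t,l}$, the transcript says almost nothing about the tail.

**Lemma 6** *Let $b$ be the tail at level $l$. Given $\omega_l$, let $\tilde b$ have the same law as $b$ and be independent of everything else. Then, for every Borel set $\mathcal H$,*

$$\Pr\big(\mathcal G_{t,l},\ (T_t,\omega_l,b)\in\mathcal H\big)\le\Pr\big((T_t,\omega_l,\tilde b)\in\mathcal H\big)+\alpha^7. \tag{11}$$

*Proof* Fix $\omega_l$, two possible tails $b,b'$, and a Borel set $\mathcal B$ of transcripts. It suffices to prove

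$$\Pr(\mathcal G_{t,l},\ T_t\in\mathcal B\mid\omega_l,b)\le\Pr(T_t\in\mathcal B\mid\omega_l,b')+\alpha^7. \tag{12}$$

Indeed, (11) follows by taking for $\mathcal B$ the section of $\mathcal H$ at $(\omega_l,b)$, and then integrating over independent $b,b'$ and over $\omega_l$.

Let $\varphi$ be the density of $\zeta$. Given $\omega_l$ and $b$, the density of $(q,M,a)$ is proportional to

$$\varphi\big(q-L_M(a+b)\big), \tag{13}$$

where $M\in\mathcal K$ and $a$ lies in its box. The constant of proportionality does not depend on $b$. Fix $q$ and a transcript in $\mathcal B$ that satisfies the first condition in (10). We construct a change of variables $(M,a)\mapsto(M',a')$ that replaces $b$ by $b'$ and preserves both (13) and the transcript.

First we change the head. The restriction of $L_M^T$ to $W_t$ is the same for all $M\in\mathcal K_t$. By (7) and (10),

$$\|(L_M^Tw)_{J_l}\|\ge\alpha^9\|w\|/4\qquad(w\in W_t).$$

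Hence there is a vector $c$, supported on $J_l$ and independent of $M\in\mathcal K_t$ and $a$, such that $d=c+b'-b$ satisfies

$$L_Md\in W_t^\perp\quad\text{for all }M\in\mathcal K_t,\qquad \|c\|\le8\alpha^{-9}\|b'-b\|.$$

By (9) and $36\sqrt n\le1/\alpha$,

$$\max\{\|c\|,\|d\|\}\le\alpha^{-10}\delta^{l+1}=\alpha^{25}\delta^{l+1/2}. \tag{14}$$

Put $a'=a+c$ and $p'=(x',\mu')=a'+b'=p+d$. If the second condition in (10) holds, then $u=P_tx'$ has norm at least $\delta^{l+1/2}/2$.

Next we change the Hessian. For $v\in W_t^\perp$, define

$$R_u(v)=\frac{vu^T+uv^T}{\|u\|^2}-\frac{(u^Tv)\,uu^T}{\|u\|^4}.$$

This matrix is symmetric, vanishes on $W_t$, maps $x'$ to $v$, and has Frobenius norm at most $3\|v\|/\|u\|$. Put $M'=M+R_u(L_Md)$. Then $M'$ agrees with $M$ on $W_t$, and

$$L_{M'}p'=L_Mp+L_Md-R_u(L_Md)x'=L_Mp,\qquad \|M'-M\|_F\le\alpha^{24}.$$

The map $a\mapsto a'$ is a translation. For fixed $a$, the map $M\mapsto M'$ is affine. By (14), its linear part is within $\alpha^{24}$ of the identity, as an operator for the Frobenius norm. So the change of variables is injective, with Jacobian at least $(1-\alpha^{24})^{n^2}\ge1-\alpha^{22}$.

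Discard the event that an entry of $M$ is within $\alpha^{24}$ of an end of its interval, or that an entry of $a$ is within $\alpha^{60}\delta^l$ of an end of its interval. Given $\omega_l$ and $b$, this event has probability at most $n^2\alpha^{12}+2n\alpha^{60}\le\alpha^{10}$. Outside it, $M'\in\mathcal K_t$ and $a'$ lies in the box.

For each $q$, integrate (13) first over $a$ and $M\in\mathcal K_t$, using the density of Lemma 5, and apply the change of variables. Then integrate over the transcripts and over $q$. The left side of (12) is at most

$$\frac{1+\alpha^8}{1-\alpha^{22}}\Pr(T_t\in\mathcal B\mid\omega_l,b')+\alpha^{10}.$$

This proves (12). □

We now raise the level before each subproblem, so that (10) still holds after it is answered. The following procedure belongs to the analysis and does not affect the method. To *reveal* a group means to inspect $J_{l+1}\setminus J_l$ and then increase $l$ by one.

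Start with $l=0$. For $t=0,\dots,k-1$, round $t$ consists of two phases.

*Phase A.* Let $Q$ belong to subproblem $t+1$. Let $\Pi$ be the orthogonal projector in $R^{2n}$ whose kernel is spanned by $Q$, the pairs $(w,Mw)$ with $w\in W_t$, and the vectors $e_\pi$ with $\pi\in J_l$. Reveal a group. This is a *success* if the group contains some $\pi$ with $\|\Pi e_\pi\|\ge\alpha$. Repeat, updating $\Pi$, until a success occurs.

*Phase B.* While $s_{t+1}(\hat W_{t+1},J_l)<\alpha^9$, choose by a fixed Borel rule a unit vector $w\in\hat W_{t+1}$ that attains this singular value, and reveal a group. This is a *success* if the group contains some $\pi$ with $|(L_{\hat M}^Tw)_\pi|\ge\alpha^4$.

The procedure *aborts* if it needs another group when $l=\ell$. A success in Phase A is called *unlucky* if

$$\|\Pi(b-(0,q))\|<3\delta^{l+3/2}, \tag{15}$$

where $l$, $b$, and $\Pi$ have their values just before the group is revealed.

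**Lemma 7** *(a) Suppose that round $t$ is completed at level $l'$ without an unlucky success. Then $\mathcal G_{t+1,l'}$ holds.*

*(b) The total number of successes is at most $3k$.*

*Proof* (a) The first condition in (10) follows from the stopping rule of Phase B and Lemma 4.

For the second, take $l$, $b$, and $\Pi$ at the success in Phase A. The new answer lies in $Q$, so $\Pi(w,Mw)=0$ for all $w\in W_{t+1}$. By (6), $(x,Mx)=a+b-(0,q)+(0,\zeta)$. Since $\Pi a=0$ and (15) fails,

$$2\operatorname{dist}(x,W_{t+1})\ge\|\Pi(x,Mx)\|\ge3\delta^{l+3/2}-\|\zeta\|\ge2\delta^{l+3/2}.$$

The claim follows because $l'\ge l+1$.

(b) There are at most $k$ successes in Phase A. During round $t$, write $s_i=s_i(\hat W_{t+1},J_l)$ and consider

$$V=s_1\cdots s_t\,\max\{s_{t+1},\alpha^9\}.$$

Initially $V\ge\alpha^9$, and always $V\le2^k$. Revealing a group does not decrease $V$.

At the end of a round, all $s_i\ge\alpha^9$. By Lemma 4, the product of the singular values on $W_{t+1}$ is then at least $(1-\alpha)^nV\ge V/2$. Since $W_{t+1}\subset\hat W_{t+2}$, passing to the next round multiplies $V$ by at least $\alpha^9/2$.

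Consider a success in Phase B. It adds to the current Gram matrix $Z$ on $\hat W_{t+1}$ a term $vv^T$ with $|v^Tw|\ge\alpha^4$. Here $w$ is a unit eigenvector for the least eigenvalue of $Z$. Therefore

$$\det(Z+vv^T)=\det Z+v^T\operatorname{adj}(Z)v\ge\alpha^8s_1^2\cdots s_t^2.$$

Before the success, $V=\alpha^9s_1\cdots s_t$. So the success multiplies $V$ by at least $\alpha^{-5}$.

If Phase B has $N$ successes in total, we conclude that

$$\alpha^{-5N}\le(4\alpha^{-9})^k\le\alpha^{-10k}.$$

Hence $N\le2k$. □

**Lemma 8** *Let $Y$ be the number of revealed groups. Then $\mathbb EY\le49k$. With probability at least $1-50k/\ell$, the procedure does not abort and has no unlucky success. In that case*

$$\operatorname{dist}(x,W_k)\ge\delta^{\ell+1/2}. \tag{16}$$

*Proof* For $t<k$ and $l<\ell$, let $D_{t,l}$ be the event that $J_{l+1}\setminus J_l$ is revealed in round $t$. This event is determined by $(T_t,\omega_l)$. So are the current phase and its projector $\Pi$ or vector $w$. By Lemma 7(a), $D_{t,l}$ implies $\mathcal G_{t,l}$ unless an unlucky success occurred in an earlier round.

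We first fix $(T_t,\omega_l)$ in $D_{t,l}$ and replace $b$ by the independent tail $\tilde b$.

In Phase A, (5) gives

$$\sum_{\pi=1}^{2n}\|\Pi e_\pi\|^2=\operatorname{rank}\Pi\ge m-1-t-|J_l|\ge m-2g\ell\ge3m/4.$$

So at least $3m/4-1$ coordinates satisfy $\|\Pi e_\pi\|\ge\alpha$. Draw the $g$ members of the new group one at a time. Before each draw, at most $g\ell$ of the indices $j_i$ have been used, which excludes at most $2g\ell\le m/4$ coordinates. Since $m\ge8$ by (5), at least $m/4$ suitable coordinates remain among at most $2n$ equally likely ones. The probability of success is at least

$$1-\Big(1-\frac m{8n}\Big)^g\ge1-e^{-1/8}>\frac1{16}.$$

In Phase B, Lemma 3 leaves at least $n/4-g\ell\ge n/8$ suitable coordinates for the first draw. The probability of success is again at least $1/16$.

Now suppose that the new group is a success in Phase A, and choose a member $\pi$ with $\|\Pi e_\pi\|\ge\alpha$. Fix all the other entries of $\tilde b$. Then (15) confines $\tilde b_\pi$ to an interval of length at most $6\delta^{l+3/2}/\alpha$. This entry is uniform on an interval of length $\delta^{l+1}$. So an unlucky success has probability at most $6\alpha^{34}$.

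We transfer these estimates to the true tail by Lemma 6. Let $U$ be the event that some success is unlucky. The first unlucky success takes place on an event $D_{t,l}\cap\mathcal G_{t,l}$, and there are at most $n^2$ pairs $(t,l)$. Hence

$$\Pr(U)\le n^2(6\alpha^{34}+\alpha^7)\le\alpha^5.$$

Likewise, the probability that $D_{t,l}\cap\mathcal G_{t,l}$ holds and the revealed group is not a success is at most $\frac{15}{16}\Pr(D_{t,l})+\alpha^7$. We have $\sum_{t,l}\Pr(D_{t,l})=\mathbb EY$. By Lemma 7(b), at least $Y-3k$ groups are not successes. Therefore

$$\mathbb EY-3k\le\tfrac{15}{16}\,\mathbb EY+n^2\alpha^7+\ell\Pr(U),$$

which gives $\mathbb EY\le49k$.

If the procedure aborts, then $Y=\ell$. By Markov's inequality, the probability of an abort or an unlucky success is at most $49k/\ell+\alpha^5\le50k/\ell$. Otherwise Lemma 7(a) gives (16). □

We can now state the main results.

**Theorem 1** *Assume A1–A3, and let $n\ge400$, $0\le r<n$, and $\delta=(\sigma/n)^{70}$. For every integer $\ell$ with $1\le\ell\le(n-r)^2/(16n)$, there is a distribution of problems (1) with*

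$$\|M-\bar M\|\le\sigma,\qquad \|x^*\|\le3,\qquad \min_j(x_j^*+\mu_j^*)\ge\delta^{\ell+1}/2$$

*that has the following property. For every randomized method using at most $k$ $r$-subproblems, each of these events has probability at most $50(k+1)/\ell$:*

*(a) the method returns $\hat x$ with $\|\hat x-x^*\|\le\delta^{\ell+1}\|x^*\|$;*

*(b) the method returns the active set.*

*Proof* Use the distribution of Sect. 2.3. We may assume that $k+1\le\ell$, since otherwise the bound is trivial. By conditioning on its random numbers, we may also assume that the method is deterministic.

For (a), append the product $M\hat x$ as subproblem $k+1$. For (b), append the linear system that imposes $w_j=0$ on the returned set and $(Mw+q)_j=0$ outside it. If the returned set is correct, this system has the solution $x^*$.

In either case, the event in question and (8) imply

$$\operatorname{dist}(x,W_{k+1})\le3\delta^{\ell+1}+\delta^{\ell+2}/\sigma<\delta^{\ell+1/2}.$$

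Now apply Lemma 8 with $k+1$ in place of $k$. □

**Theorem 2** *Assume A1–A3, and let $n\ge400$, $0\le r<n$, and $0\le\varepsilon<1$.*

*(a) For every $\bar M$ and $\sigma$ allowed by A1,*

$$N_r(\varepsilon)\ge\frac1{7000}\min\Big\{\frac{(n-r)^2}{n},\ \frac{\log(1/\varepsilon)}{\log(n/\sigma)}\Big\}-2.$$

*In particular, $n/7000-2\le N_0(0)\le n$.*

*(b) If $\bar M=I$ and $\sigma\le1/n$, then*

$$\frac{\Lambda}{14000}-2\le N_r(\varepsilon)\le8\Lambda+6,\qquad\text{where}\quad\Lambda=\min\Big\{\frac{(n-r)^2}{n},\ \frac{\log(1/\varepsilon)}{\log(1/\sigma)}\Big\}.$$

*The bounds for $\varepsilon=0$ also hold for the task of finding the active set.*

*Proof* (a) Let $\theta$ denote the minimum, and put $\ell=\lfloor\theta/70\rfloor-1$. If $\ell<1$, the asserted lower bound is negative. Otherwise $\ell\le m^2/(16n)$ and $\varepsilon\le\delta^{\ell+1}$. By Theorem 1, success with probability $1/2$ requires

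$$k\ge\ell/100-1\ge\theta/7000-2.$$

Conversely, the $n$ products $Me_j$ determine $M$, and hence $x^*$.

(b) The lower bound follows from (a), since $\log(n/\sigma)\le2\log(1/\sigma)$. By Lemma 2 and Markov's inequality, Algorithm 1 finds $x^*$ within $8m^2/n+6$ subproblems with probability at least $1/2$. The projected gradient iteration

$$x^{i+1}=\max\{x^i-Mx^i-q,0\},\qquad x^0=0,$$

uses one product per step and satisfies $\|x^i-x^*\|\le\sigma^i\|x^*\|$. The better of these two methods gives the upper bound.

For the active set, the lower bounds follow in the same way from Theorem 1(b). The upper bounds hold because $x^*$ determines the active set. □

For linear systems, even partial identification of the active set proceeds at a bounded speed.

**Corollary 1** *Assume A1–A3, and take the distribution of Sect. 2.3 with $r=0$ and $\ell=\lfloor n/16\rfloor$. Suppose that a method uses $k\ge1$ subproblems and then labels every constraint as active or inactive. The expected number of correct labels is at most $n/2+1000k$.*

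*Proof* We may assume that the method is deterministic and that $k\le\ell$. Let $D_l$ be the event that the procedure completes all its rounds at level $l$. This event is determined by $(T_k,\omega_l)$.

By Lemma 6, the probability that $D_l\cap\mathcal G_{k,l}$ holds and a given index is both unrevealed and correctly labeled is at most $\frac12\Pr(D_l)+\alpha^7$. Summing over $l$ and the indices gives at most $n/2+1$.

The revealed indices contribute at most $\mathbb EY+1\le49k+1$. Runs with an abort or an unlucky success contribute at most $50kn/\ell\le850k$. Adding the three contributions proves the claim. □

*Remark 1* Positive definite matrices with negative off-diagonal entries form an open set. By Theorem 2(a), the $n$ linear systems of Chandrasekaran's method [6] are optimal in this model up to a constant factor, even among randomized methods.

## 4 Conclusions

We have shown that, when the Hessian is accessible only through well-posed subproblems, solving one strictly convex bound constrained QP exactly is worth $\Theta(n)$ linear systems. Randomization, good conditioning, and an accurate prior estimate of the Hessian do not change this order. Neither does the choice of complementarity function, filter, or line search. Near the identity, we also obtained the full trade-off between the number of subproblems and the number $r$ of inequalities they keep. A bounded number of subproblems suffices for exact solution precisely when $n-r=O(\sqrt n)$.

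These results do not contradict asymptotic superlinear convergence. They show that on some problems the error must decrease only geometrically through order $n$ linear systems. The linear lower bound needs an exponentially small complementarity margin. For Hessians near the identity this is unavoidable, because the projected gradient method resolves larger margins sooner.

The model does not cover methods that read the entries of $M$ at no cost. It also excludes systems in which $M$ occurs twice, such as the normal equations of a Levenberg–Marquardt step. Two questions remain open here: whether the bounds extend to those systems, and whether the gap of a factor $\log n$ in the accuracy term can be closed when $\sigma$ does not depend on $n$.
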